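# The Minimax Optimality Gap of Over-the-Air Federated Edge Learning: Power Control over All Protocols and All Fading Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power control for *over-the-air federated edge learning* (Air-FEEL) is usually designed by minimizing an upper bound on the optimality gap of one fixed algorithm. This paper determines the gap of the best possible protocol. We consider smooth losses satisfying the Polyak–Łojasiewicz (PL) inequality, identically distributed data, an arbitrary fading sequence, and individual average and maximum power budgets. Devices may use memory, local updates, feedback, and any analog or digital code. The server may also fetch one locally trained model. For large models, we show that the minimax gap is given by an explicit deterministic power control problem, up to universal constants in the prefactor and in the condition number $\kappa$. The problem groups the rounds into epochs and values each epoch by a causal cut-set formula. Linear combining of stored gradients attains its value. For static and Rayleigh fading channels, the gap with $K$ devices and $N$ rounds is that of a single device divided by $\min\{K,1+\Gamma/\kappa\}$, up to constants, where $\Gamma$ is the coherently received energy normalized by the noise. Thus federation is useless in the worst case when $\Gamma\lesssim\kappa$, and the full $K$-fold gain costs an energy that does not grow with $N$.

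**Index Terms.** Federated learning, over-the-air computation, power control, minimax lower bound, Polyak–Łojasiewicz inequality.

## I. Introduction

In Air-FEEL, edge devices transmit their updates simultaneously, and the multiple access channel adds them [2]–[4]. Fading and noise distort the sum, so the trained model depends on how the devices spend their power. Early designs minimized the aggregation error itself [5]. Cao, Zhu, Xu, Wang, and Cui [1] argued that the right objective is the optimality gap. They bounded the gap of *federated stochastic gradient descent* (FedSGD) on smooth PL losses and minimized the bound over the transmit powers.

Minimizing an upper bound does not reveal how small the gap can be. Devices could instead store gradients, take local steps, wait for better channels, or use digital codes. Local updates and the comparison with digital transmission are both left open in [1]. Settling these questions requires a converse that holds for every protocol.

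Existing converses cover parts of the problem. Jha, Mayekar, and Tyagi [6] treat convex optimization over a single Gaussian link, with each gradient encoded separately. Lee, Barnes, and Özgür [7] treat statistical estimation over a Gaussian multiple access channel. Lower bounds for one machine are known for nonconvex losses [8], [9] and PL losses [10]–[12]. Woodworth et al. [13] treat convex losses with intermittent noiseless communication. Closest to this paper, Tyurin [14] bounds the time for homogeneous nonconvex learning, and his bound contains a term that couples computation with uplink communication. It holds up to logarithms, for zero-respecting methods with random sparsification over noiseless links. None of these results determines the gap for a given fading sequence and given power budgets.

This paper does so. The main contributions are as follows.

- **Convergence analysis:** We prove a lower bound on the optimality gap for every protocol and every fading sequence, together with a matching upper bound. No logarithmic factor separates them.
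- **Power control optimization:** The bounds identify the objective that power control should maximize. It is concave in the powers for fixed epochs, and the best epochs for fixed powers follow by dynamic programming. We construct a transceiver that attains it.
- **Performance evaluation:** We evaluate the minimax gap in closed form for static and Rayleigh fading channels. Compared with the guarantee for one update per round, the optimal design reduces the energy needed for a $K$-fold gain by a factor of order $N/\kappa$ on a static channel.

The converse uses several known ideas: hidden chains and soft projections [8], [9], geometrically shrinking links [10], the product structure of interactive transcripts [15], score-function bounds [16], and the entropy power recursion of sequential rate-distortion theory [17]. We add two ingredients. The first is a PL chain whose links all reuse one high-dimensional block, so that every link costs a full channel block. The second is a causal cut-set bound for learning one link over a fading channel.

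*Notations:* Bold lowercase letters denote vectors, and $\|\cdot\|$ is the Euclidean or operator norm. The symbols $c$ and $C$ denote positive universal constants that may change between occurrences. We write $a\asymp b$ if $ca\le b\le Ca$.

## II. System Model

### A. Learning Model and Basic Assumptions

An edge server and $K$ devices minimize a loss $F:\mathbb R^q\to\mathbb R$ with minimum value $F^\star$. As in [1], every device has unbiased gradients of $F$.

**Assumption 1 (Smoothness).** The gradient $\nabla F$ is $L$-Lipschitz.

**Assumption 2 (PL inequality).** For all $\mathbf w$, $\|\nabla F(\mathbf w)\|^2\ge2\delta(F(\mathbf w)-F^\star)$. The initial gap satisfies $F(\mathbf 0)-F^\star\le\Delta$.

**Assumption 3 (Variance bound).** A mini-batch evaluated at $\mathbf w$ gives two gradients $\mathbf g,\mathbf g'$, one from each half. They are fresh independent draws from a distribution depending only on $\mathbf w$, with mean $\nabla F(\mathbf w)$ and $\mathbb E\|\mathbf g-\nabla F(\mathbf w)\|^2\le\sigma^2$.

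An *instance* is a loss together with such gradient distributions. We put $\kappa=L/\delta$.

### B. Over-the-Air Protocols

The channel gains $h_k^{(n)}\ge0$ are arbitrary. They and all the parameters above are known in advance, and the parties share unlimited randomness. Round $n\in\{1,\dots,N\}$ has three steps.

1. Each device evaluates one mini-batch at a point of its own choice, called its *query*.
2. Device $k$ sends $\mathbf s_k^{(n)}\in\mathbb R^q$, an arbitrary function of everything it has seen.
3. The server receives the following signal and broadcasts it without error:

$$\mathbf y^{(n)}=\sum_k h_k^{(n)}\mathbf s_k^{(n)}+\mathbf z^{(n)},\qquad \mathbf z^{(n)}\sim\mathcal N(\mathbf 0,\sigma_z^2\mathbf I).$$

After one round fixed in advance, one device may also give the server a model without error. We call this the *hand-over*. It lets the server benefit from purely local training. At the end, the server outputs $\hat{\mathbf w}$.

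Let $\mathcal P$ be the set of arrays $P=\{P_k^{(n)}\}$ with

$$0\le P_k^{(n)}\le P_k^{\max},\qquad \frac1N\sum_nP_k^{(n)}\le P_k^{\rm ave}.$$

A protocol is *feasible* if $\{\mathbb E\|\mathbf s_k^{(n)}\|^2/q\}\in\mathcal P$ on every instance. The model includes compression, error feedback, orthogonal access, and digital codes. Federated averaging is included by setting the gains to zero during local steps.

The *minimax optimality gap* $\varepsilon^\star$ is the infimum of those $\varepsilon$ for which some feasible protocol achieves $F(\hat{\mathbf w})-F^\star\le\varepsilon$ with probability at least $3/4$ on every instance.

## III. Convergence Analysis

### A. Pooled Sample Size of an Epoch

An *epoch* is a set of consecutive rounds $I=\{s+1,\dots,s+\tau\}$. For $P\in\mathcal P$, put $a_{ki}=h_k^{(s+i)}\sqrt{P_k^{(s+i)}}/\sigma_z$. The *pooled sample size* of the epoch is

$$M(I,P)=\min_{t_1,\dots,t_K\in\{0,\dots,\tau\}}\Bigg\{\sum_kt_k+\sum_{i=1}^{\tau}i\Big(\sum_{k:\,t_k<i}a_{ki}\Big)^2\Bigg\}.\tag{1}$$

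We call $(t_k)$ a *cut*. It gives the first $t_k$ mini-batches of device $k$ to the server. The remaining devices contribute their coherent signal-to-noise ratio, multiplied by the number $i$ of mini-batches computed so far.

Given $\nu\ge1$ and a partition of the rounds into epochs $I_1,\dots,I_T$, define

$$x_0=\frac{\sigma^2}{\delta\Delta},\qquad x_j=x_{j-1}+\frac1\nu\min\big\{x_{j-1},\;M(I_j,P)+|I_j|\big\}.\tag{2}$$

Level $x$ corresponds to a gap of $\sigma^2/(\delta x)$. The term $|I_j|$ accounts for a device working alone. Let $X^\star(\nu)$ be the maximum of $x_T$ over all $P\in\mathcal P$ and all partitions. It is nonincreasing in $\nu$.

### B. Optimality Gap versus Transmission Power Control

Put $\Lambda=\ln(2KN\kappa+\delta\Delta/\sigma^2)$.

**Theorem 1 (Converse for all protocols).** There are universal constants $c,C$ with the following property. Suppose that $\kappa\ge C$ and $q\ge C\kappa\Lambda^2$. For every fading sequence, all power budgets, and every feasible protocol, there is an instance on which

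$$F(\hat{\mathbf w})-F^\star\ge\frac{c\,\sigma^2}{\delta X^\star(c\kappa)}$$

with probability at least $4/5$. Its gradient noise is additive, isotropic, and Gaussian.

*Proof:* See Appendices A–C. ∎

**Theorem 2 (Achievability).** There is a universal constant $C$ with the following property. For every fading sequence, every $P\in\mathcal P$, and every partition, there is a feasible protocol that achieves, on every instance,

$$F(\hat{\mathbf w})-F^\star\le\frac{C\sigma^2}{\delta x_T}$$

with probability at least $3/4$. Here $x_T$ is given by (2) with $\nu=C\kappa$. If $\Delta\le\kappa\sigma^2/(\delta N)$, the protocol does not use the hand-over.

*Proof:* See Appendix E. ∎

Under the conditions of Theorem 1, we therefore have

$$\frac{c\,\sigma^2}{\delta X^\star(c\kappa)}\;\le\;\varepsilon^\star\;\le\;\frac{C\sigma^2}{\delta X^\star(C\kappa)}.\tag{3}$$

**Remark 1.** Three observations follow.

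- **Coding and local updates improve only constants.** The protocol of Theorem 2 starts with a warm-up at one device. It then sends scaled linear combinations of gradients and makes at most one update per epoch. In the sense of (3), no protocol does better.
- **One epoch has limited value.** Even an arbitrarily strong channel multiplies the level by at most $1+1/\nu$. On the order of $\kappa$ separate epochs are needed to double it.
- **The hand-over matters only for a cold start.** The converse also holds without it. Hence (3) holds with no hand-over whenever $\Delta\le\kappa\sigma^2/(\delta N)$, the noise-limited gap of a single device.

## IV. Power Control Optimization

By (3), the power control problem for Air-FEEL is

$$\mathbf{P1}:\quad\max_{P\in\mathcal P,\ I_1,\dots,I_T}\ x_T\qquad\text{s.t. (2)}.$$

### A. Problem Structure and Transceiver

For $\boldsymbol\theta\in\mathbb R^{K\times\tau}$, write $\boldsymbol\theta_{k,\le i}=(\theta_{k1},\dots,\theta_{ki})$. Consider the convex program

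$$Q(I,P)=\min_{\boldsymbol\theta}\ \sum_{k,t}(1-\theta_{kt})^2+\sum_{i}\Big(\sum_ka_{ki}\|\boldsymbol\theta_{k,\le i}\|\Big)^2.\tag{4}$$

**Proposition 1 (Transceiver for one epoch).** We have $M/4\le Q\le M$. Suppose that $M>0$ and that all devices query the same point $\mathbf w$ throughout an epoch of length $\tau$. With powers at most $P$, the server can form an estimate $\hat{\mathbf g}$ such that, conditionally on the gradients $\mathbf g'$,

$$\mathbb E\hat{\mathbf g}=B\,\nabla F(\mathbf w),\qquad \mathbb E\|\hat{\mathbf g}-B\,\nabla F(\mathbf w)\|^2\le\frac{20\sigma^2}{M}.$$

The factor $B\in[0,1]$ satisfies $\mathbb EB\ge\sigma/(2\sigma+\sqrt\tau\|\nabla F(\mathbf w)\|)$.

*Proof:* See Appendix D, which obtains the coefficients from the solution of (4). ∎

**Proposition 2.** For fixed epochs, (P1) is a concave maximization over $\mathcal P$. For fixed $P$, it is solved by dynamic programming with $O(N^2)$ evaluations of $M$.

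*Proof:* Each square in (1) is a nonnegative combination of the concave functions $\sqrt{P_k^{(n)}P_l^{(n)}}$, so $M$ is concave in $P$. The update (2) is concave and nondecreasing in $(x_{j-1},M)$, which proves the first claim. By the same monotonicity, it suffices to store the largest level reachable at each round. ∎

Since $M/4\le Q\le M$, one may use $Q$ in place of $M$ at the cost of a factor $4$ in $\nu$.

### B. Limits of Every Power Control Policy

Define the coherently received energy

$$\Gamma=\max_{P\in\mathcal P}\frac1{\sigma_z^2}\sum_n\Big(\sum_kh_k^{(n)}\sqrt{P_k^{(n)}}\Big)^2.$$

**Proposition 3.** For every fading sequence,

$$X^\star(\nu)\le\min\Big\{x_0+\frac{(K+1)N}{\nu},\ \ 2x_0+\frac{2N}\nu+\frac{N\Gamma}{\nu^2}\Big\}.\tag{5}$$

If transmission is confined to $R$ given rounds, then $x_T\le e^{R/\nu}(x_0+N/\nu)$. If it is confined to $W$ consecutive rounds, then $x_T\le4(x_0+(N+KW)/\nu)$.

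*Proof:* Let $\tau_j=|I_j|$, and let $\Gamma_j$ be the energy received in $I_j$. The two extreme cuts give $M\le K\tau_j$ and $M\le\tau_j\Gamma_j$. The former gives the first bound in (5). The latter, with $\min\{a,b\}\le\sqrt{ab}$ and the Cauchy–Schwarz inequality, gives

$$x_T\le x_0+\frac N\nu+\frac{\sqrt{x_TN\Gamma}}\nu\le x_0+\frac N\nu+\frac{x_T}2+\frac{N\Gamma}{2\nu^2}.\tag{6}$$

For the other claims, a silent epoch adds at most $\tau_j/\nu$, and any epoch multiplies the level by at most $1+1/\nu$. At most $R$ epochs are not silent. In the case of a window, at most two epochs cross its ends, and those inside it have total pooled size at most $KW$. ∎

**Remark 2.** The bound in [1] gives later rounds larger weights. Proposition 3 limits how far this can be exploited. Spending all the energy in the last $N/K$ rounds gives only a constant gain over $x_0+N/\nu$, however large that energy is.

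## V. Performance Evaluation

Let all devices have $P_k^{\rm ave}=\bar P$ and $P_k^{\max}=\varpi\bar P$ with $\varpi\ge1$, and put $\mathsf{snr}=\bar P/\sigma_z^2$. We consider two channels.

- **Static:** $h_k^{(n)}=1$. Put $H=K$.
- **Rayleigh fading:** the $(h_k^{(n)})^2$ are independent unit-mean exponential variables. Put $H=K+\ln\min\{\varpi,N/\kappa\}$.

**Corollary 1 (Sample–energy law).** Assume the conditions of Theorem 1, $\Delta\ge\kappa\sigma^2/(\delta N)$, and $N\ge C\kappa\ln^4(3K+\delta\Delta/\sigma^2)$. Put $\Gamma_0=NKH\,\mathsf{snr}$. Then

$$\varepsilon^\star\asymp\frac{\kappa\sigma^2}{\delta N}\cdot\frac1{\min\{K,\ 1+\Gamma_0/\kappa\}}.$$

Under Rayleigh fading, this holds with probability at least $0.9$ over the fading sequence.

*Proof:* See Appendix F. ∎

There are three regimes.

| Received energy | Minimax gap | Interpretation |
|---|---|---|
| $\Gamma_0\le\kappa$ | $\kappa\sigma^2/(\delta N)$ | One device alone is order-optimal |
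| $\kappa\le\Gamma_0\le K\kappa$ | $\kappa^2\sigma^2/(\delta N\Gamma_0)$ | Samples and energy enter as a product |
| $\Gamma_0\ge K\kappa$ | $\kappa\sigma^2/(\delta KN)$ | The channel costs only a constant |

At fixed power, the gap in the middle regime decays as $N^{-2}$ on a static channel. By comparison, the FedSGD schedule of [1] uses epochs of length one, for which (2) gives at most $x_0+(N+\Gamma)/\nu$. Its guarantee reaches the $K$-fold gain only when $\Gamma$ is of order $KN$, rather than $K\kappa$.

The corollary also measures the value of power peaks. Under Rayleigh fading, raising the peak-to-average ratio from $1$ to $\varpi$ is worth a factor of order $1+K^{-1}\ln\min\{\varpi,N/\kappa\}$ in energy.

## VI. Conclusion

We characterized the minimax optimality gap of Air-FEEL on smooth PL losses, for every fading sequence and over all protocols. It is governed by (P1) and attained by linear combining of stored gradients. Several questions remain.

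- The constants are large, and the converse requires $q\gtrsim\kappa\Lambda^2$. Smaller models may behave differently.
- Theorem 1 also bounds the expected gap, but Theorem 2 is proved only at constant confidence.
- A cold start without the hand-over, causal channel knowledge, and non-identically distributed data are not characterized here.

## Appendix

### A. A Family of Hard Losses

Fix a smooth nondecreasing function $\beta$ with $\beta=0$ on $(-\infty,1/4]$ and $\beta=1$ on $[1/2,\infty)$. Define

$$\theta(\chi)=\tfrac\pi2\big(1-\beta(\chi-\tfrac14)\big),\qquad\varphi(\chi)=A\int_0^\chi\beta,\qquad\psi(\zeta,\chi)=15\big[\zeta+\beta(\zeta)(1+\chi)\big],$$

where $A=\max\{336,\,15+90\|\theta'\|_\infty\}$. Let $\rho(\mathbf a)=\mathbf a/\sqrt{1+\|\mathbf a\|^2}$.

Take $T_0\ge2$ and scales $\lambda_j^2=\lambda_1^2(1+1/T_0)^{1-j}$. Split $\mathbf w=(\mathbf w_0,\mathbf w_1,\dots,\mathbf w_J)$, with $\mathbf w_0\in\mathbb R^d$, $\mathbf w_j\in\mathbb R^{d_0}$ for $j\ge1$, and $d,d_0\ge2$. Link $j$ is specified by unit vectors $\mathbf u_j\in\mathbb R^{d_0}$ and $\mathbf v_j\in\mathbb R^d$. We call $\mathbf v_j$ its *key*. Put

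$$\chi_j=\langle\mathbf u_j,\rho(\mathbf w_j/\lambda_j)\rangle,\qquad\zeta_j=\langle\mathbf v_j,\rho(\mathbf w_0/\lambda_j)\rangle,$$

$$\pi_j=\prod_{i<j}\cos^2\theta(\chi_i),\qquad\gamma_j=\pi_j\sin^2\theta(\chi_j),$$

$$F(\mathbf w)=\tfrac12\|\mathbf w\|^2-\sum_{j=1}^J\lambda_j^2\big[\varphi(\chi_j)+\gamma_j\psi(\zeta_j,\chi_j)\big].$$

Note that $\sum_j\gamma_j\le1$ and $|\psi|\le45$. Informally, the first unfinished link pulls $\mathbf w_0$ toward its key. Only then does the gradient reveal $\mathbf u_j$, which allows that link to be finished.

**Lemma 1.** There is a universal constant $C_1\ge1$ such that the following hold.

(a) $\nabla F$ is $C_1$-Lipschitz.

(b) $F(\mathbf 0)-F^\star\le C_1T_0\lambda_1^2$, and for all $\mathbf w$,
$$\sum_{j:\,\chi_j<3/4}\lambda_j^2\le F(\mathbf w)-F^\star\le C_1T_0\|\nabla F(\mathbf w)\|^2.$$

(c) There are maps $\mathbf r_j$ and $\mathbf H_j$, depending only on $(\mathbf u_i,\mathbf v_i)_{i<j}$, with $\|\mathbf H_j(\mathbf w)\|\le C_1\lambda_j$ everywhere, such that
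$$\nabla F(\mathbf w)=\mathbf r_j(\mathbf w)+\mathbf H_j(\mathbf w)\mathbf v_j$$
whenever $\zeta_j\le1/4$ and $\chi_i\le1/4$ for all $i\ge j$.

*Proof of (a):* Let dots denote derivatives along a unit direction $(\mathbf e_0,\dots,\mathbf e_J)$. The first two derivatives of $\rho$ are bounded independently of the dimension. Hence $\theta_j=\theta(\chi_j)$ satisfies
$$\dot\theta_j^2+|\ddot\theta_j|\le C\|\mathbf e_j\|^2/\lambda_j^2.$$
The term $\lambda_j^2\varphi(\chi_j)$ has second derivative at most $C\|\mathbf e_j\|^2$ in absolute value. The first two derivatives of $\psi(\zeta_j,\chi_j)$ are bounded by $C/\lambda_j$ and $C/\lambda_j^2$. It therefore suffices to bound $\sum_j\lambda_j|\dot\gamma_j|$ and $\sum_j\lambda_j^2|\ddot\gamma_j|$.

For $m\le J$, consider the unit vector $\Omega=\bigotimes_{i\le m}(\cos\theta_i,\sin\theta_i)$. For $j\le m$ we have $\gamma_j=\|\Pi_j\Omega\|^2$, where the $\Pi_j$ project onto disjoint sets of coordinates. Rotating any set of factors of $\Omega$ by $\pi/2$ gives an orthonormal family. Thus
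$$\|\dot\Omega\|^2=\sum_{i\le m}\dot\theta_i^2,\qquad\|\ddot\Omega\|\le\sum_{i\le m}(3\dot\theta_i^2+|\ddot\theta_i|).$$
With $0/0=0$, it follows that
$$\sum_{j\le m}\Big(\frac{\dot\gamma_j^2}{\gamma_j}+|\ddot\gamma_j|\Big)\le6\|\dot\Omega\|^2+2\|\ddot\Omega\|\le C\sum_{j\le m}\frac{\|\mathbf e_j\|^2}{\lambda_j^2}.$$
Since $\lambda_j$ decreases, summation by parts gives $\sum_j\lambda_j^2(\dot\gamma_j^2/\gamma_j+|\ddot\gamma_j|)\le C$. The Cauchy–Schwarz inequality then gives $\sum_j\lambda_j|\dot\gamma_j|\le C$.

*Proof of (c):* Under the stated conditions, the links $i\ge j$ contribute only the gradient of $-15\lambda_j^2\pi_j\zeta_j$. This gradient is linear in $\mathbf v_j$ and defines $\mathbf H_j$. For a unit key, $|\zeta_j|\le1$ and $|\dot\zeta_j|\le1/\lambda_j$. Taking $m=j-1$ above gives $|\dot\pi_j|\le2\|\dot\Omega\|\le C/\lambda_j$. The norm bound follows.

*Proof of (b):* We first show that, for a unit vector $\mathbf u$ and $\mu\ge15$,
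$$\|\mathbf a-\mu D\rho(\mathbf a)\mathbf u\|\le1\quad\Longrightarrow\quad\langle\mathbf u,\rho(\mathbf a)\rangle>3/4.\tag{7}$$
Put $t=\langle\mathbf u,\rho(\mathbf a)\rangle$ and $r=\sqrt{1+\|\mathbf a\|^2}$. The vector on the left is
$$\mathbf e=(1+\mu t/r^2)\mathbf a-\mu\mathbf u/r,\qquad\text{and}\qquad\langle\mathbf a,\mathbf e\rangle=\|\mathbf a\|^2-\mu t/r^2.\tag{8}$$
If $t\le0$, then $\|\mathbf a\|\le1$. If $0<t\le3/4$, the part of $\mathbf a$ orthogonal to $\mathbf u$ has norm at most $1$, so $r^2(1-t^2)\le2$. In both cases $|t|\le3/4$ and $r\le2.2$. Then $\langle\mathbf u,\mathbf e\rangle=tr-\mu(1-t^2)/r<-1$, a contradiction. This proves (7).

Write $\varphi(\chi)=A\chi-A_0$ for $\chi\ge1/2$, and let
$$G(\mathbf a)=\tfrac12\|\mathbf a\|^2-A\langle\mathbf u,\rho(\mathbf a)\rangle+A_0.$$
By (8), its only critical point is $s\mathbf u$, where $s=A(1+s^2)^{-3/2}$. The Hessian there has eigenvalues $1+3As(1+s^2)^{-5/2}$ and $1+As(1+s^2)^{-3/2}$. The ratio $(G-G^\star)/\|\nabla G\|^2$ is therefore bounded near that point. It is continuous elsewhere and tends to $1/2$ at infinity, so
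$$G-G^\star\le C\|\nabla G\|^2.\tag{9}$$
Rotational symmetry about $\mathbf u$ reduces this statement to the plane, so $C$ is universal.

If $\chi_j\ge3/4$, link $j$ together with $\frac12\|\mathbf w_j\|^2$ contributes $\lambda_j^2G(\mathbf w_j/\lambda_j)$ to $F$. If $\chi_j<3/4$, it contributes at least $\lambda_j^2(-\varphi(3/4)-45)$. This is at least $\lambda_j^2(G^\star+1)$, because $G^\star\le G(2\mathbf u)\le2-\varphi(3/4)-A/7$. By (7), the minimizer of $G$ has $\chi>3/4$. Hence $F^\star=G^\star\sum_j\lambda_j^2$. The lower bound and the bound at $\mathbf 0$ follow.

For the upper bound, let $j$ be the first index with $\chi_j<3/4$. We claim that $\|\nabla F\|>\lambda_j$. With $\mathbf a=\mathbf w_j/\lambda_j$, we have $\nabla_{\mathbf w_j}F=\lambda_j(\mathbf a-\mu D\rho(\mathbf a)\mathbf u_j)$, where
$$\mu=\varphi'(\chi_j)+15\gamma_j\beta(\zeta_j)+\sum_{i\ge j}\frac{\lambda_i^2}{\lambda_j^2}\psi(\zeta_i,\chi_i)\frac{\partial\gamma_i}{\partial\chi_j}.$$
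The last sum is at most $90\|\theta'\|_\infty$ in absolute value.

- If $\chi_j\ge1/2$, then $\mu\ge15$, and (7) proves the claim.
- If $\chi_j<1/2$, then $\gamma_j=1$, the other $\gamma_i$ vanish, and the last sum is zero. Since $\partial_\zeta\psi\ge15$, applying (7) to $\mathbf w_0/\lambda_j$ gives either $\|\nabla_{\mathbf w_0}F\|>\lambda_j$ or $\zeta_j>3/4$. In the latter case $\mu\ge15$, and (7) again proves the claim.

For $1\le i<j$ we have $\nabla_{\mathbf w_i}F=\lambda_i\nabla G(\mathbf w_i/\lambda_i)$, so (9) applies. For $i\ge j$ we have $\|\mathbf w_i-\nabla_{\mathbf w_i}F\|\le C\lambda_i$. Also $\|\mathbf w_0-\nabla_{\mathbf w_0}F\|\le C\lambda_j$. Therefore
$$F-F^\star\le C\|\nabla F\|^2+C\sum_{i\ge j}\lambda_i^2\le C\|\nabla F\|^2+CT_0\lambda_j^2\le CT_0\|\nabla F\|^2.$$
If no such $j$ exists, then $\nabla_{\mathbf w_0}F=\mathbf w_0$, and (9) suffices. ∎

### B. The Cost of Finding One Key

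Consider the following game, with $q/2\le d\le q$ and $0\le\tau<N$. A key $\mathbf v$ is uniform on the unit sphere of $\mathbb R^d$. A referee holds $\hat{\mathbf v}=\mathbf v+\varsigma_0\boldsymbol\xi_0$, where $\varsigma_0^{-2}=C_2\Lambda$. All vectors $\boldsymbol\xi$ are independent and standard Gaussian.

In step $i\in\{1,\dots,\tau\}$, device $k$ observes $\mathbf v+\varsigma\boldsymbol\xi_{ki}$. Any device may then abort the game. Otherwise the devices send signals $\mathbf s_{ki}$ over the channel with gains $h_{ki}$, and all see the output.

At step $0$ and at the end of each later step, every device proposes a vector $\mathbf b$ in the unit ball. The game ends with a *win* as soon as some proposal has $\langle\hat{\mathbf v},\mathbf b\rangle>3/16$. The devices have common randomness but see neither $\hat{\mathbf v}$ nor each other's proposals. Signals after the end are zero.

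Fix a cut $(t_k)$ and fractions $f_{ki}\ge0$ with $\sum_kf_{ki}\le1$. With $0/0=0$, define the cost
$$\mathcal C=\sum_{i=1}^\tau\ \sum_{k:\,t_k<i}\frac{i\,\|h_{ki}\mathbf s_{ki}\|^2}{q f_{ki}\sigma_z^2}.\tag{10}$$

**Lemma 2.** Let $C_2$ be a sufficiently large constant, and let $q/\Lambda$ be sufficiently large given $C_2$. Then, for a universal constant $C_3$,
$$\Pr(\text{win})\le\frac14+\frac{C_3}{q\varsigma^2}\Big(\tau+\sum_kt_k+\mathbb E\,\mathcal C\Big).$$

*Proof:* We may assume $\mathbb E\,\mathcal C<\infty$. Let $k^*$ be the least winning device and $\mathbf b$ its proposal. Put $\mathbf b=\mathbf 0$ if there is no win.

*Step 1: Reduction to the sum of the noises.* If wins were ignored, the at most $KN$ proposals would be independent of $\boldsymbol\xi_0$. The Gaussian maximal inequality thus gives $\mathbb E\langle\boldsymbol\xi_0,\mathbf b\rangle\le\sqrt{2\Lambda}$. Hence
$$\tfrac3{16}\Pr(\text{win})\le\mathbb E\langle\mathbf v,\mathbf b\rangle+\sqrt{2/C_2}.\tag{11}$$

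The vector $\mathbf b$ is bounded and depends on $\mathbf v$ only through Gaussian observations. So $\mathbf m(\mathbf v)=\mathbb E[\mathbf b\mid\mathbf v]$ extends smoothly to $\mathbb R^d$, with Jacobian $\mathbb E[\mathbf b\,\mathbf S^T\mid\mathbf v]$, where
$$\mathbf S=\boldsymbol\xi_0/\varsigma_0+\sum_{k,i}\boldsymbol\xi_{ki}/\varsigma.$$
On the sphere, the tangential divergence of $\mathbf m$ has the same mean as $(d-1)\langle\mathbf v,\mathbf m\rangle$. Writing $\mathbf b_\perp$ for the part of $\mathbf b$ orthogonal to $\mathbf v$, we obtain
$$(d-1)\,\mathbb E\langle\mathbf v,\mathbf b\rangle=\mathbb E\langle\mathbf b_\perp,\mathbf S\rangle\le\frac{\sqrt d}{\varsigma_0}+\frac1\varsigma\mathbb E\Big\langle\mathbf b_\perp,\sum_{k,i}\boldsymbol\xi_{ki}\Big\rangle.\tag{12}$$

*Step 2: An enlarged transcript.* Split the channel noise of step $i$ into independent Gaussian parts $\mathbf z_{ki}$ of covariance $f_{ki}\sigma_z^2\mathbf I$, one for each $k$ with $t_k<i$, and a remainder.

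Let the transcript $\mathcal T$ begin with $\mathbf v$, $\hat{\mathbf v}$, the common randomness, the remainders, and all $\boldsymbol\xi_{ki}$ with $i\le t_k$. As the game runs, append the outputs $h_{ki}\mathbf s_{ki}+\mathbf z_{ki}$ for $t_k<i$. At each opportunity to abort or win, also append the least device that does so, or "none". The transcript determines the actual channel outputs.

The private data $(\boldsymbol\xi_{ki})_{i>t_k}$ of the devices are independent given any initial part of $\mathcal T$. Indeed, the likelihood of each appended entry is a product of factors, each involving the private data of one device.

*Step 3: Entropy power recursion.* Put $\boldsymbol\Xi_{ki}=\sum_{t_k<t\le i}\boldsymbol\xi_{kt}$. We track its conditional entropy power
$$\mathsf N=\frac{1}{2\pi e}\exp\Big(\frac2d\,\mathsf h(\boldsymbol\Xi_{ki}\mid\text{current transcript})\Big)\le i,$$
where $\mathsf h$ is differential entropy and $\mathsf N=0$ for an empty sum.

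The entropy power inequality states that entropy power is superadditive for independent vectors [18]. Apply it for each value of the transcript, and average using the convexity of $\ln(1+e^x)$. This shows that adding a fresh $\boldsymbol\xi_{ki}$ raises $\mathsf N$ by at least $1$.

Let $\iota_{ki}$ be the conditional mutual information between $\boldsymbol\Xi_{ki}$ and the entries appended in step $i$. These entries multiply $\mathsf N$ by $e^{-2\iota_{ki}/d}$, so they lower it by at most $2i\,\iota_{ki}/d$. The final mean squared error in estimating $\boldsymbol\Xi_{k\tau}$ is at least $d\,\mathsf N$. Therefore $\boldsymbol\mu_k=\mathbb E[\boldsymbol\Xi_{k\tau}\mid\mathcal T]$ satisfies
$$\mathbb E\|\boldsymbol\mu_k\|^2\le d(\tau-t_k-\mathsf N)\le2\sum_ii\,\iota_{ki}.$$

By conditional independence, the information that an entry carries about the separate devices sums to at most its information about all private data jointly. For the outputs of step $i$, this is at most $\sum_{k:t_k<i}\mathbb E\|h_{ki}\mathbf s_{ki}\|^2/(2f_{ki}\sigma_z^2)$. The abort and win entries have total entropy at most $\ln(2KN+1)\le\Lambda$. Thus
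$$U:=\sum_k\mathbb E\|\boldsymbol\mu_k\|^2\le q\,\mathbb E\,\mathcal C+2\tau\Lambda.$$

*Step 4: Conclusion.* For $k\ne l$, conditional independence gives $\mathbb E\langle\boldsymbol\mu_k,\boldsymbol\mu_l\rangle=\mathbb E\langle\boldsymbol\Xi_{k\tau},\boldsymbol\Xi_{l\tau}\rangle=0$. So $\mathbb E\|\sum_k\boldsymbol\mu_k\|^2=U$. Also $\mathbb E\max_k\|\boldsymbol\mu_k\|\le\sqrt U$.

The transcript determines $k^*$, and $\mathbf b_\perp$ is a function of $\mathcal T$ and the private data of $k^*$. In (12) we may therefore replace $\boldsymbol\Xi_{k\tau}$ by $\boldsymbol\mu_k$ for every $k\ne k^*$. The last expectation in (12) is then at most
$$\sqrt{d\sum_kt_k}+2\sqrt U+\mathbb E\max_k\|\boldsymbol\Xi_{k\tau}\|\le C\sqrt{q\Big(\tau+\sum_kt_k+\mathbb E\,\mathcal C\Big)}.$$
Here we used $\mathbb E\max_k\|\boldsymbol\Xi_{k\tau}\|\le\sqrt\tau(\sqrt d+\sqrt{2\ln K})$.

By our choice of constants, $\sqrt{2/C_2}$ and $\sqrt d/(\varsigma_0(d-1))$ are each at most $1/100$. Combining (11) and (12), and using $\sqrt z\le1/8+2z$, proves the lemma. ∎

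### C. Proof of Theorem 1

*Step 1: The random instance.* Rescale the loss and its gradients so that $L=C_1$. This leaves $\kappa$ and $x_0$ unchanged. Put
$$T_0=\frac{\kappa}{2C_1^2}=\frac1{2C_1\delta},\qquad\nu=\frac{T_0}8\ge1,\qquad C_4=\max\{1,2C_1^2C_3\},\qquad C_5=12C_4.$$
Define the *difficulty* of link $j$ as $D_j=\sigma^2/\lambda_j^2$, and choose $\lambda_1$ so that $D_1=C_5x_0$.

Take $J=\lceil CT_0\Lambda\rceil$ and $d_0=\lceil C\Lambda\rceil$ with sufficiently large constants. The assumption on $q$ gives $d=q-Jd_0\ge q/2$. Draw all $\mathbf u_j,\mathbf v_j$ independently and uniformly, and let the gradient noise be $\mathcal N(\mathbf 0,\sigma^2\mathbf I/q)$. By Lemma 1, every realization is a valid instance.

Fix a feasible protocol. Let $P_k^{(n)}=\mathbb E\|\mathbf s_k^{(n)}\|^2/q$, averaged also over the instance. Then $P\in\mathcal P$.

*Step 2: A deterministic partition.* Build epochs greedily while running (2). Epoch $I_m$ ends as soon as $M(I_m,P)+|I_m|\ge x_{m-1}$, or at the hand-over round, or at round $N$. Let $I_m^-$ be $I_m$ without its last round, and put $\bar x_m=x_0(1+1/\nu)^{m-1}$.

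All but at most two of the $T$ epochs multiply the level by $1+1/\nu$. Hence
$$M(I_m^-,P)+|I_m^-|\le\bar x_m,\qquad\bar x_T\le2X^\star(\nu).\tag{13}$$
On $I_m^-$, fix a minimizing cut and put $f_{ki}=a_{ki}/\sum_{l:t_l<i}a_{li}$ for $t_k<i$.

*Step 3: A virtual run.* We run the same protocol with the same randomness, but maintain a *frontier* $j$, initially $0$. Each key has an independent noisy copy $\hat{\mathbf v}_j$ as in Appendix B.

- At the start of $I_m$, the frontier moves to the least larger index with $D_j\ge C_5\bar x_m$.
- In each round, while some query satisfies $\langle\hat{\mathbf v}_j,\rho(\mathbf w_0/\lambda_j)\rangle>3/16$, we say that link $j$ is *won* and increase $j$ by one.
- The queries are then answered with $\mathbf r_j+\mathbf H_j\mathbf v_j$ in place of $\nabla F$.
- The run halts if $j>J$, or if a device is about to send a signal with $\|\mathbf s_k^{(n)}\|^2>20KNqP_k^{(n)}$. After a halt, all signals are zero and only the first rule remains in force.

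Let $\mathcal E$ be the event that one of the following occurs in the virtual run:

(i) A query with $\zeta_j>1/4$ is answered at frontier $j$.

(ii) A query or the output, formed at frontier $j$, has $\chi_i>1/4$ for some $i\ge j$.

For (i), the noise in $\hat{\mathbf v}_j$ must have inner product below $-1/16$ with a proposal. The proposals made if wins of link $j$ were ignored are independent of that noise. So (i) has probability at most $JKNe^{-C_2\Lambda/512}$.

For (ii), $\mathbf u_i$ is unused until the frontier exceeds $i$. The cap bound $\Pr(\langle\mathbf u_i,\mathbf b\rangle>1/4)\le e^{-d_0/32}$ for $\|\mathbf b\|\le1$ [19] gives probability at most $J(KN+1)e^{-d_0/32}$. With large enough constants, $\Pr(\mathcal E)\le1/(20KN)$.

By Lemma 1(c), outside $\mathcal E$ the two runs agree until the virtual run halts. Each virtual signal therefore has expected energy at most
$$qP_k^{(n)}+20KNqP_k^{(n)}\Pr(\mathcal E)\le2qP_k^{(n)}.$$
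Consequently, the cost (10) accumulated over $I_m^-$ has mean at most
$$2\sum_ii\Big(\sum_{k:t_k<i}a_{ki}\Big)^2\le2\bar x_m.\tag{14}$$
By Markov's inequality in the real run, an energy halt outside $\mathcal E$ has probability at most $1/20$.

*Step 4: Progress in one epoch.* Suppose that link $j$ becomes the frontier of the unhalted run after $o$ rounds of $I_m$. Condition on the past and on the earlier links. The pair $(\mathbf v_j,\hat{\mathbf v}_j)$ is still fresh.

Until link $j$ is won or the last queries of $I_m$ are tested, the run is a game as in Appendix B. The current queries supply the proposals of step $0$, and we take $q\varsigma^2=D_j/(2C_1^2)$.

To verify this, stack two copies of $\mathbf H_j$ into $\bar{\mathbf H}$. Then $\varsigma^2\bar{\mathbf H}\bar{\mathbf H}^T\preceq\sigma^2\mathbf I/q$. A device can thus generate both of its gradients from $\mathbf v_j+\varsigma\boldsymbol\xi$ by applying $\bar{\mathbf H}$ and adding $\mathbf r_j$ and further Gaussian noise.

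Apply Lemma 2 with the cut $\max\{t_k-o,0\}$ and the same fractions. Shifting the origin only lowers the weights $i$ in (10). Let $\mathcal C_j$ be the part of the epoch's cost incurred at frontier $j$. Using (13) and $D_j\ge12C_4\bar x_m$, we get
$$D_j\Pr(j\text{ is won}\mid\text{past})\le\frac{D_j}4+C_4\big(\bar x_m+\mathbb E[\mathcal C_j\mid\text{past}]\big)\le\frac{D_j}3+C_4\mathbb E[\mathcal C_j\mid\text{past}].$$

Let $D_m^{\rm s}$ and $D_m^{\rm e}$ be the difficulties at the start and end of $I_m$. Let $Z$ be the sum of $D_j$ over the links won in it, so that $D_m^{\rm e}=D_m^{\rm s}+Z/T_0$. The difficulties of the links attempted sum to at most $D_m^{\rm s}+2Z$. Summing the last inequality and using (14) gives
$$\mathbb EZ\le\tfrac13\mathbb E(D_m^{\rm s}+2Z)+2C_4\bar x_m.$$
Since $Z$ is bounded, $\mathbb EZ\le\mathbb ED_m^{\rm s}+6C_4\bar x_m\le2\,\mathbb ED_m^{\rm s}$. Thus
$$\mathbb ED_m^{\rm e}\le(1+2/T_0)\,\mathbb ED_m^{\rm s}.$$

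*Step 5: Progress over all epochs.* Since $D_m^{\rm e}\ge C_5\bar x_m$,
$$D_{m+1}^{\rm s}\le(1+1/T_0)\max\{D_m^{\rm e},C_5\bar x_{m+1}\}\le(1+1/T_0)(D_m^{\rm e}+C_5\bar x_m/\nu).$$
With $T_0=8\nu$, this yields
$$\mathbb ED_{m+1}^{\rm s}\le\Big(1+\frac1{2\nu}\Big)\mathbb ED_m^{\rm s}+\frac{2C_5\bar x_m}\nu.$$
Induction gives $\mathbb ED_m^{\rm s}\le4C_5\bar x_m$. By (13) and Markov's inequality, the final frontier satisfies $D_j\le160C_5X^\star(\nu)$ with probability at least $9/10$.

Since $X^\star(\nu)\le x_0+2KN$, this implies $j+T_0\le J$ by the choice of $J$. With probability at least $4/5$, there is in addition neither an energy halt nor the event $\mathcal E$. The real output then has $\chi_i\le1/4$ for all $i\ge j$. Lemma 1(b) gives
$$F(\hat{\mathbf w})-F^\star\ge\sum_{i=j}^J\lambda_i^2\ge\frac{T_0\sigma^2}{eD_j}\ge\frac{c\,\sigma^2}{\delta X^\star(\nu)}.$$
Some fixed instance therefore has this property with probability at least $4/5$. ∎

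### D. Proof of Proposition 1

Taking $\theta_{kt}=\mathbf 1\{t>t_k\}$ gives $Q\le M$. Conversely, given $\boldsymbol\theta$, let $t_k$ be the largest $i\ge0$ with $\|\boldsymbol\theta_{k,\le i}\|^2\le i/4$. The triangle inequality gives $\sum_t(1-\theta_{kt})^2\ge t_k/4$, and $\|\boldsymbol\theta_{k,\le i}\|>\sqrt i/2$ for $i>t_k$. Hence $Q\ge M/4$.

The minimizer of (4) has entries in $[0,1]$, because clipping does not increase the strictly convex objective. Put
$$b_{kt}=1-\theta_{kt},\qquad c_i=\sum_ka_{ki}\|\boldsymbol\theta_{k,\le i}\|.$$
Optimality gives subgradients $\mathbf e_{ki}=(e_{kit})_{t\le i}$ of the norms, with $\|\mathbf e_{ki}\|\le1$ and
$$b_{kt}=\sum_{i\ge t}c_ia_{ki}e_{kit}.\tag{15}$$
Multiplying by $\theta_{kt}$ and summing gives $\sum\theta_{kt}b_{kt}=\sum c_i^2$. Therefore
$$\sum b_{kt}=\sum b_{kt}^2+\sum c_i^2=Q.\tag{16}$$
Replace each $e_{kit}$ by its positive part, and then shrink the entries to restore (15). We may thus assume $e_{kit}\ge0$.

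In round $i$ of the epoch, device $k$ forms
$$\mathbf d_{ki}=\sum_{t\le i}e_{kit}\mathbf g_{kt},\qquad\mathbf d'_{ki}=\sum_{t\le i}e_{kit}\mathbf g'_{kt},\qquad\omega_{ki}=\frac{\sigma}{\max\{\sigma,\|\mathbf d'_{ki}\|\}}.$$
It transmits
$$\mathbf s_k^{(s+i)}=\sqrt{\frac{qP_k^{(s+i)}}{5\sigma^2}}\ \omega_{ki}\mathbf d_{ki}.$$

Drop the indices and put $m=\|\mathbb E\mathbf d\|\le\sqrt\tau\|\nabla F(\mathbf w)\|$. Since $\omega m\le\sigma+\|\mathbf d'-\mathbb E\mathbf d'\|$, we have $m^2\,\mathbb E\omega^2\le4\sigma^2$. Independence of $\omega$ and $\mathbf d$ then gives $\mathbb E\|\omega\mathbf d\|^2\le5\sigma^2$. So the power constraint holds for every $\mathbf w$. Jensen's inequality gives $\mathbb E\omega\ge\sigma/(2\sigma+m)$.

The server forms
$$\hat{\mathbf g}=\frac{\sqrt5\,\sigma}{\sqrt q\,\sigma_zQ}\sum_ic_i\mathbf y^{(s+i)}.$$
The weight of $\mathbf g_{kt}$ in $\hat{\mathbf g}$ is $Q^{-1}\sum_{i\ge t}c_ia_{ki}\omega_{ki}e_{kit}\in[0,b_{kt}/Q]$. Let $B$ be the sum of these weights. The claims about $B$ follow from (15) and (16). The conditional variance is at most
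$$\frac{\sigma^2}{Q^2}\Big(\sum b_{kt}^2+5\sum c_i^2\Big)\le\frac{5\sigma^2}Q\le\frac{20\sigma^2}M.\qquad∎$$

### E. Proof of Theorem 2

Put $\Theta=2000$ and $\nu=2048\,\Theta\kappa$. Let epoch $j$ have length $\tau_j$, last round $n_j$, and pooled size $M_j$, with $n_0=0$. Write $X=x_T$ and $x_j=x_{j-1}(1+\alpha_j/\nu)$, so that $0<\alpha_j\le1$.

*Step 1: Local training.* Define $p_0=x_0$ and $p_n=p_{n-1}+\min\{p_{n-1},1\}/\nu$. Let one device run SGD with step size $\alpha/L$ in round $n$, where $\alpha=\min\{1,1/p_{n-1}\}$. Its expected gap $E_n$ satisfies
$$E_n\le(1-\alpha/\kappa)E_{n-1}+\alpha^2\sigma^2/(2L).$$
If $E_{n-1}\le\sigma^2/(\delta p_{n-1})$, the right side is at most $(1-\alpha/(2\kappa))\sigma^2/(\delta p_{n-1})$. By induction, $E_n\le\sigma^2/(\delta p_n)$.

*Step 2: A backward schedule.* Put $y_T=X$. For $j=T,T-1,\dots,1$, proceed as follows.

- If $y_j\le240p_{n_j}$, stop and put $j^*=j$.
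- Otherwise, if $\tau_j\le\min\{y_j,M_j\}$, call epoch $j$ *active* and put $y_{j-1}=y_je^{-4\alpha_j/\nu}$.
- Otherwise, call it *idle* and put $y_{j-1}=y_j$.

Put $j^*=0$ if no stop occurs. We claim that
$$y_j\le2x_j^2/X\le2x_j\qquad(j^*\le j\le T).\tag{17}$$

This holds at $T$. Suppose that it holds for all $i>j$, where $j\ge j^*$. For such $i$ we have $p_{n_i}\ge1$. Otherwise $p_{n_i}=x_0(1+1/\nu)^{n_i}\ge x_i\ge y_i/2$, and the construction would have stopped.

An idle epoch $i>j$ has $\alpha_i\le8\tau_i/y_i$. This is immediate if $\tau_i>y_i$. If $\tau_i>M_i$, it follows from $\alpha_i\le2\tau_i/x_{i-1}$ and (17).

Consider the idle epochs $i>j$ with $y_i$ in one range $(Y/e,Y]$. After the first of them, $p_n$ grows by $1/\nu$ per round. At the end of the last, it is below $Y/240$. So their lengths, excluding the first, sum to at most $\nu Y/240$. Their $\alpha_i$ therefore sum to at most $1+8e\nu/240\le\nu/4$.

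Let $\ell=\ln(X/y_j)$. At most $1+\ell$ such ranges cover $[y_j,X]$, and the $\alpha_i$ of the active epochs sum to $\nu\ell/4$. Hence
$$\ln(X/x_j)\le\sum_{i>j}\alpha_i/\nu\le\ell/4+(1+\ell)/4.$$
This gives $y_j\le\sqrt e\,x_j^2/X$ and proves (17). In particular, $y_{j^*}\le240p_{n_{j^*}}$ also when $j^*=0$.

*Step 3: The protocol.* One device trains alone until round $n_{j^*}$ and hands over its model. In each later active epoch, all parties use Proposition 1 and update
$$\mathbf w\leftarrow\mathbf w-\eta_j\hat{\mathbf g},\qquad\eta_j=\frac{16\sqrt\Theta\,\alpha_j}{\delta\nu}\le\frac1L.$$
The devices are silent otherwise, so the protocol is feasible.

Let $\epsilon_j$ be the gap after epoch $j$, and put $V_j=\delta y_j\epsilon_j/\sigma^2$. By Step 1, $\mathbb EV_{j^*}\le240$. If $\Delta\le\kappa\sigma^2/(\delta N)$, then $p_N\le2x_0$. In that case we skip the warm-up and the hand-over, and still have $V_{j^*}\le480$.

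In an active epoch, put $g=\|\nabla F(\mathbf w)\|$. Smoothness and Proposition 1 give
$$\mathbb E[\epsilon_j\mid\text{past}]\le\epsilon_{j-1}-\frac{\eta_j}2\cdot\frac{\sigma g^2}{2\sigma+\sqrt{\tau_j}\,g}+\frac{10L\eta_j^2\sigma^2}{M_j}.$$
The fraction involving $g$ is increasing, and $g^2\ge2\delta\epsilon_{j-1}$. If $V_{j-1}\le\Theta$, then $\tau_j\le y_j\le2y_{j-1}$ shows that this fraction is at least $\delta\epsilon_{j-1}/(2\sqrt\Theta)$. The gap thus contracts by the factor $1-4\alpha_j/\nu\le y_{j-1}/y_j$.

Using also $\alpha_j\le2M_j/x_{j-1}$ and $y_j\le8x_{j-1}^2/X$, we obtain
$$\mathbb E[V_j\mid\text{past}]\le V_{j-1}+\frac{2560\,\Theta\kappa\,\alpha_j^2y_j}{\nu^2M_j}\le V_{j-1}+\frac{20(x_j-x_{j-1})}X.$$

Idle epochs leave $V_j$ unchanged. Stop the process when it first exceeds $\Theta$. Its stopped value has mean at most $500$, so it exceeds $\Theta$ with probability at most $1/4$. Otherwise $\epsilon_T\le\Theta\sigma^2/(\delta X)$. ∎

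### F. Proof of Corollary 1

By (3), it suffices to bound $X^\star(c\kappa)$ from above and $X^\star(C\kappa)$ from below by constant multiples of $(N/\kappa)\min\{K,1+\Gamma_0/\kappa\}$. Note that $x_0\le N/\kappa$. Put $\varpi'=\min\{\varpi,N/\kappa\}$ under fading, and $\varpi'=1$ for the static channel.

*Upper bound, with $\nu=c\kappa$.* Put $S_n=\sum_k(h_k^{(n)})^2$. By the Cauchy–Schwarz inequality, round $n$ contributes at most $S_n\sum_kP_k^{(n)}/\sigma_z^2$ to the received energy. For the static channel, this gives $\Gamma\le\Gamma_0$, and (5) applies.

Under fading, $\Pr(S_n>t)\le2^Ke^{-t/2}$. For a large constant $C'$, both $\Pr(S_n>C'H)$ and $\mathbb E(S_n-C'H)^+$ are therefore at most an arbitrarily small constant times $1/\varpi'$. Markov's inequality gives the following with probability at least $0.95$.

- If $\varpi'=\varpi$, then $\Gamma\le C'\Gamma_0+K\varpi\,\mathsf{snr}\sum_n(S_n-C'H)^+\le C\Gamma_0$, and (5) applies.
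- If $\varpi'=N/\kappa$, at most $\nu/4$ rounds have $S_n>C'H$. The epochs containing them add at most $x_T/4$ in (2). The other epochs receive total energy at most $C'\Gamma_0$, so (6) applies with one extra term $x_T/4$.

*Lower bound, with $\nu=C\kappa$.* Call a round *good* if at least $3K/4$ devices have squared gain at least $H/(20K)$. Every static round is good.

Under fading, a round is good with probability at least $\pi_0=1/(2\sqrt{\varpi'})$. If $\ln\varpi'\le K$, each device fails the threshold with probability at most $0.1$, and Markov's inequality applies. Otherwise all devices meet it with probability $e^{-H/20}\ge\pi_0$.

Consider an epoch of length $\tau\ge16/\pi_0$. By Chebyshev's inequality, with probability at least $1/2$ its second half contains $\lceil\tau\pi_0/4\rceil$ good rounds. Call the epoch *successful* in that case. All devices then use power $\bar P\sqrt{\varpi'}$ in exactly that many good rounds, and are silent otherwise. Both budgets are met.

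Every cut either has $t_k\ge\tau/2$ for at least half of the devices, or leaves at least $K/4$ devices above the threshold uncut in each chosen round. Thus a successful epoch has
$$M\ge c\min\{K\tau,\ KH\,\mathsf{snr}\,\tau^2\}.\tag{18}$$

Use one-round epochs in the first half of training. By the lower bound on $N$, the level reaches $cN/\kappa$.

Then run stages $m=\lceil\log_22K\rceil,\dots,1$. Stage $m$ has $\lceil10m\nu\rceil$ epochs of length $\lceil16/\pi_0+c'2^{-m/2}N/\kappa\rceil$. For a small constant $c'$, the total length is at most
$$C\sqrt{N\kappa}\,\ln^2(2K)+N/4\le N/2.$$
By Hoeffding's inequality, every stage has at least $\nu$ successful epochs, except with probability $\sum_me^{-3.2m}<0.05$.

By (18), the successful epochs of stage $m$ have $M\ge2^{-m}X^\circ$, where $X^\circ=c(N/\kappa)\min\{K,\Gamma_0/\kappa\}$. For small $c$, the first stage starts at level at least $2^{-m-1}X^\circ$. Each stage either reaches level $2^{-m}X^\circ$ or doubles the level, since $(1+1/\nu)^\nu\ge2$. By induction, the final level is at least $\max\{X^\circ/2,\ cN/\kappa\}$. ∎
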